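# Sample Average Approximation for Alpha-Divergence Variational Inference Can Take Exponential Time with High Probability

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Sample Average Approximation algorithm for alpha-divergence variational inference is known to converge at an asymptotically geometric rate. We show that, for general exponential families, this guarantee has no polynomial-time counterpart. For every $\alpha\in(0,1)$ and every large odd $d$, we construct a $d$-dimensional family, a target and a cube of initial parameters. With high probability over a sample of any size beyond a polynomial in $d$, the known sufficient conditions for convergence hold, and the algorithm converges to a nearly global optimum, with a local rate close to that of a well-specified model. Yet, for all step-sizes bounded away from zero, the objective stays below a small fraction of its optimum for $2^{(d-5)/2}$ iterations. For rational $\alpha$, the same construction shows that it is PSPACE-hard to decide whether such a plateau ever ends.

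## 1 INTRODUCTION

**Motivations.** Variational inference replaces an intractable posterior by a nearby member of a tractable family. When the family is exponential and the criterion is an alpha-divergence, the Monotonic Algorithm (MA) of [Daudel et al., 2023b] improves the criterion at each step by matching moments. Extending [Bertholom et al., 2024], [Bertholom et al., 2026] prove that it converges almost surely at a geometric rate. They make it implementable through a Sample Average Approximation (SAA), in which one importance sample is drawn and then frozen. Their theorem does not say how long one must wait before the geometric rate takes effect. We ask whether this waiting time is polynomial.

**Known rates.** The MA can be analyzed as a Bregman gradient method [Guilmeau et al., 2025]. Global geometric rates for related methods need additional structure, such as relative strong convexity [Guilmeau et al., 2026], or a two-factor product family with a restricted order [Tsai et al., 2024]. The familiar exponential obstacles in alpha-divergence inference are statistical and come from degenerate importance weights [Geffner and Domke, 2020, Daudel et al., 2023a]. They do not concern the number of iterations when the weights are well behaved.

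**The role of randomness.** The random sample gives a reason to expect a polynomial bound, because slow examples for monotone methods tend to be fragile. Gradient descent avoids strict saddles [Lee et al., 2016] but can take exponential time to do so, on examples that perturbed gradient descent solves quickly [Du et al., 2017]. The $k$-means method can take exponential time [Vattani, 2011], and predicting its output is PSPACE-complete [Roughgarden and Wang, 2016], but it runs in polynomial time on randomly perturbed data [Arthur et al., 2011]. SAA perturbs its own instance by sampling. A lower bound for it must therefore survive sampling error, with the target fixed before the sample is drawn.

**Contributions.** We prove such a lower bound for a purpose-built family and a fixed cube of initial parameters (Theorem 1). The importance weights are polynomially bounded, the limit is nearly optimal, and the asymptotic rate with unit step-size is at most $\alpha+\varepsilon$. Nevertheless, the waiting time is exponential in the dimension. We also show that predicting the quality of the limit is PSPACE-hard (Theorem 2). To our knowledge, these are the first such results for the MA or its SAA version. Both follow from a simulation theorem that tolerates a factor-two change in every mass of the base measure (Theorem 3).

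Running a counter or a computation inside a system with a Lyapunov function, using separated scales, is an idea from symmetric threshold networks [Goles and Olivos, 1981, Orponen, 1996, Šíma and Orponen, 2003]. Our three-valued bookkeeping comes from asynchronous circuits [Eichelberger, 1965]. Lower bounds that survive perturbation are known for policy iteration [Christ and Yannakakis, 2023]. The new ingredient here is a mechanism by which moment matching computes on points of very small probability, without any balanced thresholds.

## 2 FRAMEWORK

### 2.1 Exponential families and the Monotonic Algorithm

Let $\nu$ be a finite measure on $\mathbb R^d$ whose support is compact and lies in no hyperplane. We take the identity as sufficient statistic, so that

$$q_\eta(y)=\exp[\langle\eta,y\rangle-A(\eta)],\qquad \eta\in\mathbb R^d,$$

is a regular minimal family with log-partition function $A$. Given $\alpha\in(0,1)$ and a positive integrable target $p$, the objective to maximize is

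$$\ell_\alpha(\eta)=\int q_\eta^\alpha p^{1-\alpha}\,d\nu\ \le\ \Big(\int p\,d\nu\Big)^{1-\alpha}. \tag{1}$$

Write $\mathbf m_1(\eta),\mathbf v_1(\eta)$ for the mean and covariance of $q_\eta$, and $\mathbf m_\alpha(\eta),\mathbf v_\alpha(\eta)$ for those of $\pi_\eta=q_\eta^\alpha p^{1-\alpha}/\ell_\alpha(\eta)$. The MA with step-sizes $\gamma_k\in(0,1]$ is

$$\mathbf m_1(\eta_{k+1})=(1-\gamma_k)\,\mathbf m_1(\eta_k)+\gamma_k\,\mathbf m_\alpha(\eta_k). \tag{2}$$

It is well defined here. Indeed, $\mathbf m_1$ is a diffeomorphism onto the interior of the convex hull of the support, and this interior contains $\mathbf m_\alpha(\eta)$.

The critical points of $\ell_\alpha$ are the solutions of $\mathbf m_\alpha=\mathbf m_1$. At such a point the Hessian is $\alpha\ell_\alpha(\alpha\mathbf v_\alpha-\mathbf v_1)$. Let $\rho(\eta)$ be the spectral radius of $\alpha\mathbf v_1(\eta)^{-1}\mathbf v_\alpha(\eta)$. It equals $\alpha$ at the optimum of a well-specified model. We use two published facts.

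- **(F1)** The sequence $\ell_\alpha(\eta_k)$ is nondecreasing [Daudel et al., 2023b, Corollary 1].
- **(F2)** If $\inf_k\gamma_k>0$ and the iterates stay in a compact set, their limit points are critical. If that set contains finitely many critical points, the iterates converge [Bertholom et al., 2026, Theorem 3].

### 2.2 The discretized algorithm and its guarantee

SAA draws a parameter $\eta_\diamond$, then independent samples $Y_1,\dots,Y_n$ from $q_{\eta_\diamond}$. It runs (2) from $\eta_0=\eta_\diamond$, with $\nu$ replaced by

$$\widehat\nu_n=\frac1n\sum_{i=1}^n\frac{\delta_{Y_i}}{q_{\eta_\diamond}(Y_i)}.$$

We write $\widehat\ell_\alpha$ for the resulting objective. Besides continuity of the sufficient statistic, Theorem 1 of [Bertholom et al., 2026] places two conditions on the problem.

- **(H1)** Every critical point of $\widehat\ell_\alpha$ is non-degenerate.
- **(H2)** $\widehat\ell_\alpha(\eta_0)>\Pi^{1-\alpha}$, where $\Pi=\sup_H\int_Hp\,d\widehat\nu_n$ and $H$ ranges over affine hyperplanes.

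For a constant step-size $\gamma$ and an initial point drawn from a density, that theorem gives almost sure convergence to a local maximizer $\eta_\star$. Moreover, $\|\eta_k-\eta_\star\|=O(\rho^k)$ for every $\rho>1-\gamma+\gamma\rho(\eta_\star)$.

## 3 HARD INSTANCES

We translate a discrete machine into a list of ranked rules, and then into a family and a target.

### 3.1 Stack machines

A *stack machine* has states $U\subset\{1,\dots,N\}$ and $M$ distinct instructions. An instruction is a triple $(I^+,I^-,i)$, where $I^+$ and $I^-$ are disjoint subsets of $\{1,\dots,N\}$ and the *index* $i$ belongs to $I^-$. It is *enabled* at $U$ if $I^+\subset U$ and $I^-\cap U=\emptyset$. Executing it replaces $U$ by

$$\{i\}\cup\{j\in U: j>i\}.$$

The machine starts from $\emptyset$. It stops and *accepts* when $N$ is inserted, and it *rejects* if, before that, no instruction is enabled. Every run is finite, since $\sum_{j\in U}2^j$ increases.

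We require that at most one instruction be enabled at each state of the run, and that the first one executed be $(\emptyset,\{1,\dots,N\},i)$ for some $i<N$.

### 3.2 Rules

Let $V=\{b_1,c_1,\dots,b_N,c_N\}$ be a set of variables. The variable $c_i$ records whether $i\in U$, and $b_i$ signals that $i$ is being inserted. Put $w=b_N$. For $j\in V$, the literals $j^+$ and $j^-$ mean that $j$ is on and off, respectively.

| Rule | Conditions | Outputs | Rank |
|---|---|---|---|
| Trigger of $(I^+,I^-,i)$ | $c_j^+$ for $j\in I^+$; $c_j^-$ for $j\in I^-$; $b_j^-$ for $j\ne i$ | $b_i^+$ | 1 for the first instruction, otherwise 2 |
| $\mathrm{Wipe}_i$ | $b_i^+$ | $c_j^-$ for $j<i$ | $3i$ |
| $\mathrm{Set}_i$ | $b_i^+$; $c_j^-$ for $j<i$ | $c_i^+$ | $3i+1$ |
| $\mathrm{Hold}_i$ | $c_i^+$ | $b_i^-$ | $3i+2$ |

A rule *contains* both its conditions and its outputs. For a rule $R$, we encode these by the sign vectors $\chi_R,\psi_R\in\{-1,0,1\}^V$, respectively, and write $\mathrm{rk}(R)$ for its rank.

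### 3.3 The family and the target

**Parameters.** Let $d=2N+1$, and let $s\ge5N+M$ be a large integer. Set

$$T=s^6,\qquad r=2^{-s^7},\qquad \delta=\frac1{\lceil4/(1-\alpha)\rceil},\qquad h=s^{-7}\lceil s^7/\alpha\rceil,$$

$$\kappa=1-\alpha(1+2\delta),\qquad \kappa_R=\kappa+\alpha\delta s^{-3}\|\chi_R\|_1,$$

$$a_1=20/\delta,\qquad a_2=2a_1+22+\lceil30/\alpha\rceil,\qquad a_3=1+9(a_2+9)/\delta.$$

Then $\delta\le1/4$, $h\ge1+4\delta$, $\alpha h=1+O(s^{-7})$ and $2\delta\le\kappa\le\kappa_R\le1$.

**Centers.** Write points of $\mathbb R^d$ as $(z,x)\in\mathbb R\times\mathbb R^V$. The following points are called *centers*. Each has a weight $g$.

| Center | $z$ | $x$ | $g$ |
|---|---|---|---|
| origin $y_{\rm o}$ | $0$ | $0$ | $1$ |
| anchor $y_{\rm a}$ | $1$ | $0$ | $e^{-(1-\alpha)T}$ |
| $y_j^\pm$, for $j\in V$ | $1+\delta$ | $\pm e_j$ | $e^{-2T}$ |
| default $y_{\rm d}$ | $(1+s^{-4})h$ | $-s^{-7}\mathbf 1$ | $1/s$ |
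| $y_R$, for each rule $R$ | $1+2\delta$ | $s^{-3}\chi_R+s^{-7}\psi_R$ | $\exp[-\kappa_RT-s^2+s\,\mathrm{rk}(R)]$ |
| mode $\omega$ | $h$ | $he_w/4$ | $s^{a_2}$ |

We add $d$ further centers near $\omega$. The affine function $\phi(z,x)=h(1+\delta/4)-z-\delta x(w)$ vanishes at $\omega$ and is at least $\delta/8$ at the other centers in the table. The functions

$$f_0=s^{10}\phi,\qquad f_j=s^{10}\phi+s^9\big(x(j)-\tfrac h4 1_{\{j=w\}}\big)\quad(j\in V)$$

are affine coordinates with origin $\omega$. At the other centers in the table they take values in $[1,s^{11}]$. For $i\in\{0\}\cup V$, let $\omega_i$ be the point where $f_i=1$ and the other coordinates vanish, and put $g(\omega_i)=1$. Then $\|\omega_i-\omega\|_1=O(s^{-8})$.

There are $O(s)$ centers. They have bounded $\ell_1$-norm, and their coordinates are multiples of $\delta s^{-11}/4$. Every center except $y_{\rm o}$ has $z\ge1$, and every center except $\omega$ has $e^{-2T}\le g\le1$. Call $y_{\rm o}$, $y_{\rm a}$ and the $y_j^\pm$ *basic*. Every other center satisfies

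$$\|x\|_1\le z/3,\qquad z-\delta\|x\|_1\ge1+\delta. \tag{3}$$

**Base measure and target.** Let $\mathsf B_y$ be the closed $\ell_1$-ball of radius $r$ around the center $y$. A measure is *admissible* if it is carried by these disjoint balls and gives each a mass in $[1/2,2]$. No hyperplane meets all the balls around the basic centers, so Section 2.1 applies to every admissible measure.

Let $\nu^\circ$ be the sum of the uniform probability measures on the balls. It is admissible and gives zero mass to every hyperplane. On $\mathsf B_y$, the target $p$ is a rational constant within a factor two of $g(y)^{1/(1-\alpha)}$.

**Initial parameters.** Let $\mathsf C=\eta^\circ+[-1,1]^d$, where

$$\eta^\circ=\big(-\lceil a_3\log s\rceil,\ -\lceil(\delta a_3-2)\log s\rceil\,\mathbf 1\big).$$

## 4 LOWER BOUNDS

### 4.1 Main theorems

**Theorem 1.** *Let $\alpha,\underline\gamma,\varepsilon\in(0,1)$. There is a constant $C=C(\alpha)$ such that, for every sufficiently large odd $d$, there exist a $d$-dimensional exponential family with an absolutely continuous base measure $\nu$, a target $p$, and a cube $\mathsf C$ of side 2 with the following properties.*

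*The importance weights satisfy $p/q_\eta\le d^C\int p\,d\nu$ for all $\eta\in\mathsf C$. Draw $\eta_\diamond$ uniformly from $\mathsf C$, and then any fixed number $n\ge d^C$ of samples from $q_{\eta_\diamond}$. With probability at least $1-e^{-d}$, the discretized problem satisfies the following assertions, for all $\eta_0\in\mathsf C$ and all step-size sequences in $[\underline\gamma,1]$.*

*(i) Conditions (H1) and (H2) hold.*

*(ii) The iterates converge to a local maximizer $\eta_\star$, with $\widehat\ell_\alpha(\eta_\star)\ge(1-\varepsilon)\sup\widehat\ell_\alpha$ and $\rho(\eta_\star)\le\alpha+\varepsilon$.*

*(iii) For all $k\le2^{(d-5)/2}$, we have $\widehat\ell_\alpha(\eta_k)\le\varepsilon\sup\widehat\ell_\alpha$ and $\|\eta_k-\eta_\star\|_\infty\ge1$.*

Two remarks are in order.

- The theorem covers the choice $\eta_0=\eta_\diamond$ made by SAA, as well as independent restarts in $\mathsf C$.
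- Take $\gamma_k=1$ and fix $\rho\in(\alpha+\varepsilon,1)$. A bound $\|\eta_k-\eta_\star\|_\infty\le\Gamma\rho^k$ then holds, but (iii) forces $\Gamma\ge\rho^{-2^{(d-5)/2}}$. The constant hidden in the geometric rate is therefore at least doubly exponential in $d$.

**Theorem 2.** *Fix a rational $\alpha\in(0,1)$, $\underline\gamma\in(0,1)$ and $\varepsilon\in(0,1/2)$. From a quantified Boolean formula $\Phi$, one can compute in polynomial time a family, a target and a cube $\mathsf C$ as in Section 3.3, and a polynomially bounded integer $n_0$, with the following property.*

*Run SAA with $\eta_\diamond$ uniform on $\mathsf C$, $n\ge n_0$ samples and step-sizes in $[\underline\gamma,1]$. With probability at least $1-\varepsilon$, conditions (H1) and (H2) hold, and*

$$\lim_{k\to\infty}\frac{\widehat\ell_\alpha(\eta_k)}{\sup\widehat\ell_\alpha}\ \begin{cases}\ge1-\varepsilon&\text{if }\Phi\text{ is true},\\ \le\varepsilon&\text{if }\Phi\text{ is false}.\end{cases}$$

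*Distinguishing these two behaviors is therefore PSPACE-hard.*

### 4.2 Outline of the proof

The main step is deterministic.

**Theorem 3.** *Let $\alpha,\underline\gamma,\varepsilon\in(0,1)$. There is $s_0$ such that the following holds for every stack machine, every $s\ge\max(s_0,5N+M)$, every admissible $\nu$, every $\eta_0\in\mathsf C$ and all step-sizes in $[\underline\gamma,1]$.*

*(i) If the machine rejects, then $\ell_\alpha(\eta_k)\le\varepsilon\sup\ell_\alpha$ for all $k$.*

*(ii) If it accepts, the iterates converge to a local maximizer $\eta_\star$, with $\ell_\alpha(\eta_\star)\ge(1-\varepsilon)(\int p\,d\nu)^{1-\alpha}$ and $\rho(\eta_\star)\le\alpha+\varepsilon$.*

*(iii) If it accepts after $L$ instructions, then $\ell_\alpha(\eta_k)\le\varepsilon\sup\ell_\alpha$ and $\|\eta_k-\eta_\star\|_\infty\ge1$ for all $k<L$.*

Taking $\nu=\nu^\circ$ shows that the MA with exact expectations is slow as well.

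The mechanism is as follows. Almost all the variational mass sits at the origin, and the remaining mass falls to about $e^{-T}$. At that scale, moment matching uses essentially only the basic centers. It must choose between $y_j^+$ and $y_j^-$, which sends the $j$-th natural parameter to nearly $\pm\delta T$. The parameter thus depends on the sign of the $j$-th mean and hardly on its size.

The centers $y_R$ are negligible under $q_\eta$. Under $\pi_\eta$, however, $y_R$ receives a mass determined by its rank when the conditions of $R$ hold, and a negligible mass when one fails. Consecutive ranks differ by a factor $e^s$, so the highest applicable rank decides each sign, whatever the base masses. The rules wait for one another, which makes the step-sizes irrelevant. Finally, the mass of $\pi_\eta$ at $\omega$ is negligible until $w$ is switched on, and then it grows. Appendix A gives the details.

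### 4.3 Random samples are admissible

**Proposition 1.** *There is $C=C(\alpha)$ such that the following holds for large $s$. In the family with base measure $\nu^\circ$, we have $p/q_\eta\le s^C\int p\,d\nu^\circ$ for all $\eta\in\mathsf C$. If $\eta_\diamond$ is uniform on $\mathsf C$ and $n\ge s^C$, then with probability at least $1-e^{-s}$ the measure $\widehat\nu_n$ is admissible, (H1) holds, and (H2) holds for all $\eta_0\in\mathsf C$.*

Appendix B proves this proposition and deduces Theorems 1 and 2.

## 5 SCOPE AND PRACTICAL CONSEQUENCES

A polynomial iteration bound for SAA cannot follow from (H1), (H2), polynomially bounded importance weights and a good local rate alone. Increasing the sample size does not help. On our plateau, $\|\mathbf m_\alpha-\mathbf m_1\|$ becomes exponentially small, so a stopping rule based on this residual returns a poor approximation unless its tolerance is exponentially small too.

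The results concern the exact iteration (2), not the difficulty of the optimization problem: the mode $\omega$ is easy to find by inspection. The family and the initial cube are chosen by us, and we have not tried to optimize $C$ or $s_0$.

The same dynamics occur for the Gaussian family $\mathcal N(\eta,I_d)$ on special samples of polynomial size. Place $\lceil s^Ce^{\langle\eta_\diamond,y\rangle}\rceil$ sample points in each $\mathsf B_y$, with $C$ large. Then $\widehat\nu_n$ is proportional to an admissible measure, and rescaling the base measure does not affect (2). Such samples are very unlikely. Whether typical Gaussian samples can produce an exponential delay remains open.

## A PROOF OF THEOREM 3

Throughout, $s$ is sufficiently large. The constants in $\lesssim$, $\asymp$, $O(\cdot)$ and $o(\cdot)$, as well as the positive constants $c$ and $c'$, depend only on $\alpha$ and $\underline\gamma$.

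### A.1 Reduction to the centers

Let $\bar q_k(y)$ and $\bar\pi_k(y)$ be the probabilities of $\mathsf B_y$ under $q_{\eta_k}$ and $\pi_{\eta_k}$. Define distributions on the centers by

$$\mu_0=\bar q_0,\qquad\mu_{k+1}=(1-\gamma_k)\mu_k+\gamma_k\bar\pi_k.$$

Let $m_k=(u_k,x_k)$ be the mean of $\mu_k$, and $m_k'=(u_k',x_k')$ the mean of $\bar\pi_k$. Induction on (2) gives

$$m_{k+1}=(1-\gamma_k)m_k+\gamma_km_k',\qquad\|\mathbf m_1(\eta_k)-m_k\|_1\le r,\qquad\|\mathbb E_{\bar q_k}[y]-m_k\|_1\le2r. \tag{4}$$

Put $t_k(y)=e^{\langle\eta_k,y\rangle}$, and let $\mathsf P$ be the convex hull of the centers.

**Lemma 1.** *For all $k$, the point $m_k$ is at distance at least $e^{-O(T)}$ from the boundary of $\mathsf P$, and $\|\eta_k\|_\infty\le e^{O(T)}$. Consequently $q_{\eta_k}$ varies by a factor $1+o(1)$ on each ball, and for all centers $y,y'$,*

$$\frac{\bar q_k(y)}{\bar q_k(y')}\asymp\frac{t_k(y)}{t_k(y')},\qquad\frac{\bar\pi_k(y)}{\bar\pi_k(y')}\asymp\frac{g(y)t_k(y)^\alpha}{g(y')t_k(y')^\alpha}. \tag{5}$$

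*Proof.* By Cramer's rule, each facet of $\mathsf P$ is defined by an affine function $f$ that is nonnegative on $\mathsf P$ and integer-valued at the centers. Its coefficients, and its values at the centers, are at most $s^{O(s)}\le e^T$ in absolute value. Let $\beta=e^{-5T/(1-\alpha)}$. We show by induction that $f(m_k)\ge\beta$ for every facet. This holds at $k=0$, since $\bar q_0(y)\ge s^{-O(1)}$ for all $y$.

Suppose it holds at time $k$. Then $\mathsf P$ contains the $\ell_1$-ball of radius $\beta e^{-T}$ around $m_k$. Admissibility gives $A(\eta)\ge\max_y\langle\eta,y\rangle-r\|\eta\|_\infty-\log2$. By convexity of $A$,

$$O(\log s)=A(0)\ge A(\eta_k)-\langle\eta_k,\mathbf m_1(\eta_k)\rangle\ge(\beta e^{-T}-2r)\|\eta_k\|_\infty-\log2.$$

Hence $\|\eta_k\|_\infty\le e^{O(T)}$ and $r\|\eta_k\|_\infty=o(1)$, which yields (5). In particular, $\bar\pi_k(y)\ge e^{-3T}\bar q_k(y)^\alpha$.

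By (4), $\mathbb E_{\bar q_k}f\ge\beta/2$, so $\bar q_k(f\ge1)\ge\beta e^{-T}/2$. Subadditivity of $t\mapsto t^\alpha$ then gives $f(m_k')\ge e^{-5T}\beta^\alpha=\beta$. Thus $f(m_{k+1})\ge\beta$. □

### A.2 Reading the parameter from the mean

Put $\tau_k=-\log u_k$ and write $\eta_k=(-\zeta_k,\xi_k)$. We drop the index $k$ when it is fixed. Call a time *low* if

$$e^{-T}/s\le u\le s^{-a_1}\qquad\text{and}\qquad\|x\|_1\le u/2.$$

**Lemma 2.** *At a low time, $\zeta=\tau+O(1)$ and $|\xi(j)|\le\delta\tau+O(1)$ for all $j$. If moreover $\sigma x(j)\ge u^{1+\delta/2}$ for a sign $\sigma$, then*

$$\sigma\xi(j)=\delta\tau+\log(|x(j)|/u)+O(1)\ \ge\ \delta\tau/2-O(1).$$

*Proof.* All centers except the origin have $z\ge1$, so $\bar q(y_{\rm o})\ge1-u-2r$. By (5), $\bar q(y)\asymp t(y)$ for all $y$, and $t(y)\lesssim u$ for $y\ne y_{\rm o}$.

By (3), a non-basic center is a nonnegative linear combination of $y_{\rm a}$ and the $y_j^\pm$, with coefficients summing to at least $1+\delta$. It therefore has $t(y)\lesssim u^{1+\delta}$. The smaller of $t(y_j^+)$ and $t(y_j^-)$ obeys the same bound, because their product is $t(y_{\rm a})^{2+2\delta}$.

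Let $\sigma_j$ be the sign of $\xi(j)$, chosen arbitrarily if $\xi(j)=0$. Then (4) gives

$$x(j)=\sigma_j\,\bar q(y_j^{\sigma_j})+O(su^{1+\delta}),\qquad u=\bar q(y_{\rm a})+(1+\delta)\|x\|_1+O(s^2u^{1+\delta}).$$

Since $u^\delta\le s^{-20}$ and $(1+\delta)\|x\|_1\le5u/8$, the second equation gives $e^{-\zeta}\asymp u$. Next, $t(y_j^{\sigma_j})=e^{-(1+\delta)\zeta+|\xi(j)|}\lesssim u$ bounds $|\xi(j)|$. If $\sigma x(j)\ge u^{1+\delta/2}$, the error in the first equation is $o(|x(j)|)$. Hence $\sigma_j=\sigma$ and $t(y_j^\sigma)\asymp|x(j)|$, which is the last claim. □

Define the threshold

$$\vartheta_k=s^{-9}u_k^{1+s^{-4}}.$$

A variable $j$ *has value $\sigma$* at time $k$ if $\sigma x_k(j)\ge\vartheta_k$. It is *on* if it has value $+$ and *off* if it has value $-$. It may have no value.

A rule is *firing* if all its conditions hold. It is *dead* if one of its condition variables has the opposite value, and *live* if it is not dead.

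At a low time, $\vartheta\ge u^{1+\delta/2}$ and $\vartheta\ge ue^{-2s^2}$. By Lemma 2, a variable with value $\sigma$ therefore satisfies

$$\sigma\xi(j)=\delta\tau+O(s^2),\qquad\sigma\xi(j)\ge\delta\tau/2-O(1). \tag{6}$$

**Lemma 3.** *At a low time, put $\tilde\pi=\bar\pi/\bar\pi(y_{\rm o})$ and*

$$\Lambda_R=u\exp[-s^2+s\,\mathrm{rk}(R)-\kappa_R(T-\tau)].$$

*(i) $\tilde\pi(y_{\rm a})\asymp e^{-(1-\alpha)T}u^\alpha$, $\ \tilde\pi(y_j^\pm)\lesssim e^{-2T}$, and $\tilde\pi(y_{\rm d})\asymp s^8\vartheta$.*

*(ii) $\tilde\pi(\omega)\asymp s^{a_2}ue^{\xi(w)/4}$ and $\tilde\pi(\omega_i)\asymp s^{-a_2}\tilde\pi(\omega)$.*

*(iii) Every rule has $\tilde\pi(y_R)\lesssim\Lambda_R\le se^{-s}u$. A firing rule has $\tilde\pi(y_R)\asymp\Lambda_R$. A dead rule has $\tilde\pi(y_R)\le ue^{-cs^3}$.*

*(iv) $\|x'\|_1\le u'/2$.*

*Proof.* By (5), $\tilde\pi(y)\asymp g(y)t(y)^\alpha$. By Lemma 2, $\|\eta\|_\infty=O(s^6)$. Thus moving $y$ by $O(s^{-6})$ in $\ell_1$-norm changes $t(y)$ by a bounded factor. Substituting $\zeta=\tau+O(1)$ gives (i), (ii) and

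$$\tilde\pi(y_R)\asymp\Lambda_R\exp\Big[\alpha s^{-3}\big(\langle\xi,\chi_R\rangle-\delta\tau\|\chi_R\|_1\big)\Big].$$

The exponent is at most $O(1)$ by Lemma 2. By (6), it is $O(1)$ for a firing rule, and at most $-\alpha\delta\tau s^{-3}+O(1)$ for a dead rule. Considering $\tau\ge T/2$ and $\tau<T/2$ separately shows that $\alpha\delta\tau s^{-3}+\kappa_R(T-\tau)\gtrsim s^3$. Finally, $\mathrm{rk}(R)\le s-1$ and $\tau\le T+\log s$ give the bound on $\Lambda_R$. This proves (iii).

For (iv), all centers except the $y_j^\pm$ satisfy $\|x\|_1\le z/3$. By (i), the total mass of the $y_j^\pm$ is $o(\bar\pi(y_{\rm a}))$. □

### A.3 The plateau

Let $K$ be the first time at which $w$ is not off, with $K=\infty$ if there is none.

**Lemma 4.** *All variables are off at time 0. Every finite time $k\le K$ is low, with $e^{-T}\lesssim u_k\le u_0$, and $u_l\lesssim u_k$ for $k\le l\le K$. If $K=\infty$, then $u_k\asymp e^{-T}$ for all large $k$. For $k<K$, we have $\bar\pi_k(y_{\rm o})\asymp1$, $\ell_\alpha(\eta_k)\asymp1$ and*

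$$x_k'(j)=\sum_{R\text{ live}}\bar\pi_k(y_R)\big(s^{-3}\chi_R(j)+s^{-7}\psi_R(j)\big)-s^{-7}\bar\pi_k(y_{\rm d})+O(\vartheta_k), \tag{7}$$

*where $s^{-7}\bar\pi_k(y_{\rm d})\asymp s\vartheta_k$.*

*Proof.* For $\eta_0\in\mathsf C$, we have $t_0(y_{\rm a})\asymp s^{-a_3}$ and $t_0(y_j^-)\asymp s^{-a_3-2}$. As in Lemma 2, the $y_j^+$ and the non-basic centers have $t_0\lesssim s^{-a_3(1+\delta)}$. Hence $u_0\asymp s^{-a_3}$ and $-x_0(j)\asymp s^{-2}u_0$. So time 0 is low and all variables are off.

Let $k<K$ be low, with $u_k\le u_0$. Since $w$ is off, (6), Lemma 3(ii) and the choice of $a_3$ give

$$\tilde\pi(\omega)\lesssim s^{a_2}u^{1+\delta/8}\le\vartheta.$$

Lemma 3 now yields $\bar\pi(y_{\rm o})=1-o(1)$ and (7). Also,

$$\ell_\alpha(\eta_k)=\bar\pi(y_{\rm o})^{-1}\int_{\mathsf B_{y_{\rm o}}}q_{\eta_k}^\alpha p^{1-\alpha}\,d\nu\asymp1.$$

The centers other than the anchor contribute $o(u)$ to $u'$. By Lemma 3(i) and Young's inequality,

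$$c\,e^{-(1-\alpha)T}u^\alpha\le u'\le u/2+c'e^{-T}. \tag{8}$$

The lower bound shows that (4) preserves the inequality $u\ge c^{1/(1-\alpha)}e^{-T}$. The upper bound gives

$$u_{k+1}-2c'e^{-T}\le(1-\gamma_k/2)(u_k-2c'e^{-T}).$$

With Lemma 3(iv), time $k+1$ is therefore low and $u_{k+1}\le u_0$. The remaining claims follow by iterating these inequalities. □

Say that $j$ is *pushed to $\sigma$* at time $k$ if $\sigma x_k'(j)\ge\sqrt s\,\vartheta_k$. Call a time *warm* if $\kappa(T-\tau)\le3s/2$.

**Lemma 5.** *Let $k<K$.*

*(i) If $j$ is pushed to $\sigma$ and does not have value $-\sigma$, then it has value $\sigma$ at time $k+1$. If $K=\infty$ and $j$ is pushed to $\sigma$ at all large times, then it has value $\sigma$ at all large times.*

*(ii) If no live rule contains $j^+$, then $j$ is pushed off.*

*(iii) Suppose that $k$ is warm, and that a firing rule of rank at least 2 contains $j^\sigma$ and outranks every live rule containing $j^{-\sigma}$. Then $j$ is pushed to $\sigma$.*

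*Proof.* (i) Since $\vartheta_{k+1}\lesssim\vartheta_k$, we have $\sigma x_{k+1}(j)\ge(\underline\gamma\sqrt s-1)\vartheta_k\ge\vartheta_{k+1}$. While $j$ keeps the value $-\sigma$ and is pushed to $\sigma$, the quantity $|x_k(j)|$ decreases geometrically. This cannot continue forever, because $\vartheta_k$ is bounded below.

(ii) This is immediate from (7).

(iii) At a warm time, $\Lambda_R\asymp u\exp[-s^2+s\,\mathrm{rk}(R)-\kappa(T-\tau)]$ for every rule, and $\vartheta\asymp s^{-9}ue^{-s^2}$. The firing rule $R$ contributes at least $cs^{-7}\Lambda_R$ to $\sigma x'(j)$. The opposing live rules contribute $O(e^{-s}\Lambda_R)$ in total. Since $\mathrm{rk}(R)\ge2$, the last two terms of (7) are $O(e^{-s/2}\Lambda_R)$. □

**Lemma 6.** *If the machine rejects, then $K=\infty$. If it accepts after $L$ instructions, then $L\le K<\infty$. In that case time $K$ is warm, the trigger of the last instruction is firing, and no live rule contains $w^-$.*

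*Proof.* To an instruction of index $i$, executed from state $U$, we attach four stages. In all four, $b_j$ is off for $j\ne i$. For $j>i$, the variable $c_j$ is on if $j\in U$ and off otherwise. For $j<i$ with $j\notin U$, it is off. The remaining variables are given below. An arrow marks a *moving* variable, whose current status is arbitrary, and shows its destination.

| Stage | $b_i$ | $c_j$ for $j\in U$, $j<i$ | $c_i$ |
|---|---|---|---|
| 1 | → on | on | off |
| 2 | on | → off | off |
| 3 | on | off | → on |
| 4 | → off | off | on |

Stage 2 is omitted if it has no moving variable. The proof has three steps.

**Step 1: the iteration reaches Stage 3 of the first instruction, and from then on all times up to $K$ are warm.**

Let $i$ be the first index. While all variables except possibly $b_i$ are off, only the first trigger, $\mathrm{Wipe}_i$ and $\mathrm{Set}_i$ can be live. Their only positive literals are $b_i^+$ and the output $c_i^+$ of $\mathrm{Set}_i$. By (7), all variables other than $b_i$ and $c_i$ are pushed off. So is $c_i$, before the first time $k_0$ at which

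$$\bar\pi(y_{\mathrm{Set}_i})>\bar\pi(y_{\rm d})/2.$$

This time is finite. Otherwise $K=\infty$ and eventually $\tau=T+O(1)$. The first trigger, which is firing, then has mass of order $ue^{-s^2+s}$ and pushes $b_i$ on. So $\mathrm{Set}_i$ eventually fires and outweighs $y_{\rm d}$, a contradiction.

At time $k_0$ the rule $\mathrm{Set}_i$ is live, so $b_i$ is not off. Its coefficient on $b_i$ in (7) is $s^{-3}$, so $b_i$ is pushed on. Thus time $k_0+1$ is in Stage 3.

At some time before $k_0$, the variable $b_i$ was off but was not pushed off. The first trigger was then the only live rule, so by (7) its mass was at least $\bar\pi(y_{\rm d})/2$. Lemma 3 gives $\kappa(T-\tau)\le s+O(\log s)$ at that time. By Lemma 4, all later times up to $K$ are warm.

**Step 2: the pushes at a warm time $k<K$ in a given stage.**

We claim that every moving variable is pushed to its destination. Every other variable is pushed to its current value, with one possible exception: the moving variables of the next stage may be disturbed, but only if no currently moving variable has the value opposite to its destination.

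We apply Lemma 5(ii) and (iii), using three observations. The rules $\mathrm{Wipe}_j$ and $\mathrm{Set}_j$ are dead for $j\ne i$. A live rule can oppose the value of a variable only through an output. Each $c_j$ that is on is supported by the firing rule $\mathrm{Hold}_j$. These observations settle all $c_j$ outside the table. The other variables are handled as follows.

- *Stage 1.* The $c_j$ encode $U$, so the current trigger is firing and all other triggers are dead. It pushes $b_i$ on, since $\mathrm{Hold}_i$ is dead. The rule $\mathrm{Wipe}_i$ is live only if $b_i$ is not off. The rule $\mathrm{Set}_i$ is live only if, in addition, Stage 2 is omitted.
- *Stage 2.* Triggers of other indices are dead because $b_i$ is on, and $\mathrm{Hold}_i$ is dead. The firing rule $\mathrm{Wipe}_i$ outranks all triggers and all $\mathrm{Hold}_j$ with $j<i$. It keeps $b_i$ on and pushes the moving variables off. The rule $\mathrm{Set}_i$ is live only if none of them is on.
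- *Stage 3.* Triggers of other indices are dead. The firing rule $\mathrm{Set}_i$ outranks the remaining triggers and pushes $c_i$ on. It also keeps $b_i$ on unless $\mathrm{Hold}_i$ is live, which requires that $c_i$ not be off.
- *Stage 4.* The firing rule $\mathrm{Hold}_i$ outranks $\mathrm{Wipe}_i$, $\mathrm{Set}_i$ and the triggers. It keeps $c_i$ on and pushes $b_i$ off. The $c_j$ encode the next state, so the only trigger that can be live is that of the next instruction. Its index differs from $i$, so it is live only if $b_i$ is not on.

**Step 3: the stages follow one another.**

Apply Lemma 5(i). If some moving variable has the value opposite to its destination, the next time is in the same stage. Otherwise, all moving variables reach their destinations, and the next time is in the next stage. By the second part of Lemma 5(i), the first alternative cannot persist forever.

If the machine rejects, the last Stage 4 has no successor, and $w$ stays off forever. If it accepts, $w$ is off during the first $L-1$ instructions, each of which occupies at least three times. Since $L\ge2$, this gives $K\ge L$. The iteration then enters Stage 1 of the last instruction, whose moving variable is $w$. Thus $K$ is finite, and at time $K$ the variables have the pattern of that stage. The last assertions follow. □

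### A.4 Leaving the plateau

**Lemma 7.** *If the machine accepts, then $\bar q_k(\omega)\ge1-s^{-30/\alpha}$ for all sufficiently large $k$.*

*Proof.* **Step 1: time $K+1$ is low and satisfies $x(w)\ge u^{1+\delta/2}$.**

At time $K$ we have $\tau=T+O(s)$. Lemmas 2 and 3 give $\tilde\pi_K(\omega)\lesssim s^{a_2}u_K^{1-\delta/4}\le e^{-T/2}$, so $\bar\pi_K(y_{\rm o})=1-o(1)$. Use Lemma 6 and the estimates in the proof of Lemma 5(iii), keeping apart the positive contributions of $\omega$ and the $\omega_i$. We obtain

$$x_K'(w)\ge\sqrt s\,\vartheta_K+\bar\pi_K(\omega)/4.$$

Since $w$ is not off at time $K$,

$$x_{K+1}(w)\gtrsim\vartheta_K+\bar\pi_K(\omega),\qquad u_{K+1}\lesssim u_K+\bar\pi_K(\omega)\lesssim e^{-T/2}.$$

The ratio $x_{K+1}(w)/u_{K+1}$ is thus at least $ce^{-2s^2}$, which exceeds $u_{K+1}^{\delta/2}$. The lower bound in (8) still holds at time $K$. With Lemma 3(iv), it shows that time $K+1$ is low.

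**Step 2: some later time satisfies**

$$u_k>s^{-a_1}\qquad\text{and}\qquad\mu_k(\omega)\ge u_k/(2h). \tag{9}$$

Let $k$ be low, with $x_k(w)\ge u_k^{1+\delta/2}$. Then $\xi_k(w)\ge0$ by Lemma 2, so $\tilde\pi_k(\omega)\gtrsim s^{a_2}u_k$. By Lemma 3, the centers other than $y_{\rm o}$ and $\omega$ have total $\bar\pi_k$-mass $o(\bar\pi_k(\omega))$. Hence

$$\bar\pi_k(\omega)\gtrsim\min(1,s^{a_2}u_k)\ge su_k.$$

The distribution $\mu_k$ has mass at most $u_k$ outside the origin. It follows that $\mu_{k+1}$ has mass $o(\mu_{k+1}(\omega))$ outside $\{y_{\rm o},\omega\}$, and

$$u_{k+1}=(h+o(1))\mu_{k+1}(\omega)\ge2u_k,\qquad x_{k+1}(w)=(1/4+o(1))u_{k+1}.$$

So time $k+1$ satisfies either (9) or, by Lemma 3(iv), the same hypotheses as time $k$. Since $u$ at least doubles, (9) is eventually reached.

**Step 3: condition (9) persists and forces concentration at $\omega$.**

Suppose that (9) holds at time $k$. The parameter $\eta_k$ maximizes $G(\eta)=\langle\eta,\mathbf m_1(\eta_k)\rangle-A(\eta)$. Write $\nu_y=\nu(\mathsf B_y)$. For $\eta'=(-(a_1+2)\log s,\,0)$, direct evaluation gives

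$$G(\eta')\ge-\log\nu_{y_{\rm o}}-(a_1+2)u\log s-O(u).$$

On the other hand, by (4), Lemma 1 and $1-\mu_k(y_{\rm o})\le u$,

$$G(\eta_k)=\sum_y\mu_k(y)\log\frac{\bar q_k(y)}{\nu_y}+O(r\|\eta_k\|_\infty)\le\mu_k(\omega)\log\bar q_k(\omega)-\log\nu_{y_{\rm o}}+O(u).$$

Therefore $\bar q_k(\omega)\ge s^{-2h(a_1+3)}$, and $\bar q_k(\omega)^\alpha\ge s^{-2a_1-7}$. By (5), $1-\bar\pi_k(\omega)\lesssim s^{2a_1+8-a_2}$. The choice of $a_2$ gives

$$1-\bar\pi_k(\omega)\le s^{-13-30/\alpha}.$$

In particular, $\bar\pi_k$ satisfies the two linear inequalities that (9) imposes on $\mu_k$, and hence so does $\mu_{k+1}$. We conclude that $\limsup_k(1-\mu_k(\omega))\le s^{-13-30/\alpha}$.

The affine function $f=\sum_if_i$ vanishes at $\omega$ and lies in $[1,s^{12}]$ at every other center. By (4),

$$1-\bar q_k(\omega)\le\mathbb E_{\bar q_k}f\le s^{12}(1-\mu_k(\omega))+O(s^{12}r),$$

which proves the lemma. □

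**Lemma 8.** *If the machine accepts, the iterates converge to a critical point $\eta_\star$ with $\rho(\eta_\star)=\alpha+o(1)$.*

*Proof.* The iterates are bounded by Lemma 1. Let $\eta_\star$ be a limit point. It is critical by (F2), and the estimates of Lemmas 1 and 7 pass to it. We evaluate $\bar q$, $\bar\pi$ and $t$ at $\eta_\star$.

Put $\theta_i=t(\omega_i)/t(\omega)$, so that $\theta_i\lesssim s^{-30/\alpha}$. Let $y$ be a center other than $\omega$ and the $\omega_i$. All its coordinates $f_i(y)$ are at least 1, so

$$\frac{t(y)}{t(\omega)}=\prod_i\theta_i^{f_i(y)}\lesssim s^{-30/\alpha}\min_i\theta_i.$$

As $g(y)\le1=g(\omega_i)$, equation (5) gives $\lambda(y)\lesssim s^{-30}\min_i\lambda(\omega_i)$ for both $\lambda=\bar q$ and $\lambda=\bar\pi$. Together, these centers contribute $O(s^{-7}\min_i\lambda(\omega_i))$ to each first and second moment of the vector $(f_i)$. In particular, $\mathbb E_\lambda f_i=(1+o(1))\lambda(\omega_i)$.

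Each $f_i$ is nonnegative on $\mathsf P$, so Lemma 1 gives $\mathbb E_{\bar q}f_i\ge e^{-O(T)}$. The errors of order $s^{O(1)}r$ caused by replacing the balls by their centers are therefore negligible. The equality $\mathbf m_\alpha(\eta_\star)=\mathbf m_1(\eta_\star)$ now gives $\bar\pi(\omega_i)=(1+o(1))\bar q(\omega_i)$.

Let $D=\mathrm{diag}(\bar q(\omega_i))$. Under either $q_{\eta_\star}$ or $\pi_{\eta_\star}$, the second-moment matrix of $(f_i)$ lies between $(1-o(1))D$ and $(1+o(1))D$. By Cauchy–Schwarz, the outer product of its mean is at most $O(\sum_i\bar q(\omega_i))D=o(1)D$. Both covariance matrices thus lie between $(1\pm o(1))D$, and $\rho(\eta_\star)=\alpha+o(1)<1$.

Every limit point is consequently a non-degenerate local maximizer, and so an isolated critical point. A critical point in the closure of the trajectory is a limit point, because the iteration is constant once it meets one. This compact set therefore contains finitely many critical points, and (F2) gives convergence. □

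*Proof of Theorem 3.* Take the member of the family proportional to $\exp(-2\log s\sum_if_i)$. It is nearly constant on $\mathsf B_\omega$ and gives this ball mass $1-o(1)$. Hence $\sup\ell_\alpha\gtrsim s^{a_2}$. By Lemma 4, $\ell_\alpha(\eta_k)\asymp1$ for $k<K$. With Lemma 6, this proves (i) and the first inequality in (iii).

Suppose that the machine accepts. By Lemmas 1, 7 and 8, the limit $q_{\eta_\star}$ is also nearly constant on $\mathsf B_\omega$ and gives it mass $1-o(1)$. This ball carries a fraction $1-o(1)$ of $\int p\,d\nu$. Thus $\ell_\alpha(\eta_\star)\ge(1-o(1))(\int p\,d\nu)^{1-\alpha}$, and (ii) follows.

Finally, $\nabla\log\ell_\alpha=\alpha(\mathbf m_\alpha-\mathbf m_1)$ has bounded $\ell_1$-norm. So $\|\eta_k-\eta_\star\|_\infty\gtrsim\log s$ for $k<K$, which completes (iii). □

## B PROOFS OF THE MAIN THEOREMS

### B.1 Sampling

*Proof of Proposition 1.* For $\eta\in\mathsf C$ we have $\|\eta\|_\infty=O(\log s)$. Hence $q_\eta\ge s^{-C_1}$ and $p\le s^{C_1}$ on the balls, for some $C_1=C_1(\alpha)$. Since $\int p\,d\nu^\circ\ge1$, this bounds the weights.

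*Admissibility.* Given $\eta_\diamond$, the mass $\widehat\nu_n(\mathsf B_y)$ is an average of $n$ independent variables in $[0,s^{C_1}]$ with mean 1. By Hoeffding's inequality, it leaves $[1/2,2]$ with probability at most $2\exp(-n/(2s^{2C_1}))$. For $C$ large enough, a union bound over the centers gives admissibility with probability at least $1-e^{-s}$.

*Condition (H2).* Almost surely, each hyperplane contains at most $d$ sample points, so $\Pi\le ds^{2C_1}/n=o(1)$. When $\widehat\nu_n$ is admissible, Lemma 4 gives $\widehat\ell_\alpha(\eta_0)\asymp1$ for all $\eta_0\in\mathsf C$.

*Condition (H1).* Fix an affinely spanning sample, and define

$$A_0(\theta)=\log\sum_ie^{\langle\theta,Y_i\rangle},\qquad A_p(\theta)=\log\sum_ip(Y_i)^{1-\alpha}e^{\langle\theta,Y_i\rangle}.$$

Their gradients are diffeomorphisms onto the same open set. Up to a term that does not depend on $\theta$,

$$\log\widehat\ell_\alpha(\eta_\diamond+\theta)=A_p\big(\alpha\theta-(1-\alpha)\eta_\diamond\big)-\alpha A_0(\theta).$$

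Thus $\eta_\diamond+\theta$ is critical exactly when

$$(1-\alpha)\eta_\diamond=\Psi(\theta):=\alpha\theta-(\nabla A_p)^{-1}(\nabla A_0(\theta)).$$

At such a point, the Hessian of $\log\widehat\ell_\alpha$ is $\alpha\nabla^2A_p\,D\Psi(\theta)$. By Sard's theorem, (H1) fails only for a Lebesgue-null set of $\eta_\diamond$. Given the sample, $\eta_\diamond$ has a density, so (H1) holds almost surely. □

### B.2 A counter

*Proof of Theorem 1.* Let $N=(d-1)/2$, and take the following $N$ instructions:

- $(\emptyset,\ \{1,\dots,N\},\ N-1)$;
- $(\{1,\dots,i-1\}\cup\{N-1\},\ \{i\},\ i)$ for $1\le i\le N-2$;
- $(\{1,\dots,N-1\},\ \{N\},\ N)$.

After the first instruction, the only enabled instruction inserts the least missing integer. The machine counts in binary on $\{1,\dots,N-2\}$ and then accepts, after $L=2^{N-2}+1$ instructions in all. Apply Proposition 1 with $s=6N$, and then Theorem 3 with $\nu=\widehat\nu_n$. Since $2^{N-2}=2^{(d-5)/2}$, the result follows. □

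### B.3 Quantified Boolean formulas

*Proof of Theorem 2.* It is PSPACE-complete to decide formulas

$$\Phi=\exists X_1\forall X_2\cdots\exists X_{m-1}\forall X_m\ \varphi,$$

where $\varphi$ is in conjunctive normal form [Stockmeyer and Meyer, 1973]. Two levels of NAND gates compute an OR of ANDs. So $\Phi$ is the value of the complete NAND tree of depth $m$ whose leaves are the values of $\varphi$.

The formula $\varphi$ is computed by an acyclic branching program of linear size, which scans its literals in order. Call its source $\mathsf A_{m+1}$, and its true and false sinks $\mathsf T_{m+1}$ and $\mathsf F_{m+1}$. Number the following symbols increasingly:

1. the nodes of this program, in topological order;
2. for $l=m,m-1,\dots,1$, the four symbols $\mathsf A_l,\mathsf B_l,\mathsf T_l,\mathsf F_l$;
3. the accepting symbol $N$.

The presence of $\mathsf A_l$ or $\mathsf B_l$ in $U$ represents $X_l=0$ or $X_l=1$, respectively. The first instruction inserts $\mathsf A_1$. The others are selected by $\min U$, with $1\le l\le m$:

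| $\min U$ | Symbol inserted |
|---|---|
| $\mathsf A_l$ or $\mathsf B_l$ | $\mathsf A_{l+1}$ |
| a node querying $X_l$ | its 0-successor if $\mathsf A_l\in U$, its 1-successor if $\mathsf B_l\in U$ |
| $\mathsf F_{l+1}$ | $\mathsf T_l$ |
| $\mathsf T_{l+1}$ | $\mathsf B_l$ if $\mathsf A_l\in U$, and $\mathsf F_l$ if $\mathsf B_l\in U$ |
| $\mathsf T_1$ | $N$ |

Each test is a conjunction of membership and non-membership conditions, to which we add the absence of the inserted symbol. Insertion erases all smaller symbols. Along the run, $U$ therefore holds at most one symbol per level and at most one node, so at most one instruction is enabled.

By downward induction on $l$, a run started with $\min U=\mathsf A_l$ leaves levels $1,\dots,l-1$ untouched until it reaches $\min U=\mathsf T_l$ or $\mathsf F_l$, according to the value of the subtree that those levels specify. Hence the machine accepts if and only if $\Phi$ is true.

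The machine has polynomial size. Take $s$ to be the larger of $5N+M$ and a sufficiently large constant. For rational $\alpha$, the centers, the radius, the target values and $\eta^\circ$ can be computed in time polynomial in $s$. Proposition 1 and Theorem 3 give the claim, with $n_0=\lceil s^C\rceil$. The limit of the objective exists by (F1) and (1). □
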